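# Selective Kernel Tests over Arbitrary Candidate Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel test can be learned and applied on the same sample if the conditional distribution of the selected statistic is known. Kübler et al. derived this distribution for combinations of finitely many jointly normal statistics, and Kac–Rice methods give it for smooth families. We derive it for every compact family of standardized Gaussian statistics with continuous paths, under any mean and without assumptions on smoothness, convexity or dimension. It is a truncated normal law weighted by a Fredholm determinant. For convex cones, polyhedral or not, it yields an exact chi law whose degrees of freedom are a sum of Bernoulli variables. We prove that the resulting test is strictly more powerful than the Wald test at every alternative in the cone. The same holds for the one-sided test of Kübler et al., as they had observed in experiments.

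## 1 Introduction

The power of a kernel test depends strongly on its kernel [2, 3]. The kernel is therefore often chosen by maximizing an estimated signal-to-noise ratio, and the test threshold has to account for this choice. Data splitting avoids the problem, but leaves fewer observations for testing.

Kübler, Jitkrittum, Schölkopf and Muandet [1] showed that splitting is unnecessary when the candidates form a simplicial cone of jointly normal statistics. Their main theorem states that the maximum, suitably conditioned, has a chi or truncated normal null distribution. Exact conditional laws are also known for smoothly stratified sets in finite dimension [5] and for centered $C^2$ fields on compact manifolds without boundary [6]. These results rely on faces or derivatives. They do not cover rough families of kernels, or mixtures of infinitely many kernels.

This raises two questions: *does an exact selective test exist for every candidate set, and does it provably gain power from a restriction on the alternative?* We answer both in the Gaussian model used in [1]. Theorem 1 gives the conditional law assuming only compactness and continuous paths. Theorem 2 extends the chi law of [1] to all convex cones. Theorem 3 proves uniform superiority over the Wald test.

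## 2 Preliminaries

We write $\phi$ and $\Phi$ for the standard normal density and CDF, and $\bar\Phi:=1-\Phi$. We fix $\alpha\in(0,1)$ and let $c_l$ be the $(1-\alpha)$-quantile of $\chi_l$. For a closed convex cone $K$, $\Pi_K$ is the metric projection onto $K$ and $K^\circ$ is the polar cone.

**Families of kernel statistics.** The linear-time estimate of the squared maximum mean discrepancy (MMD) with kernel $k_\theta$ averages independent copies of
$$h_\theta=k_\theta(x,x')+k_\theta(y,y')-k_\theta(x,y')-k_\theta(x',y),$$
where $x,x'\sim P$ and $y,y'\sim Q$ [2]. The standardized estimates are asymptotically jointly normal. As in [1], we work in the Gaussian limit and treat the covariance as known.

**The Gaussian model.** Let $B$ be a nonempty compact subset of the unit sphere of a real separable Hilbert space $\mathcal H$. We observe
$$\tau(v)=m(v)+W(v),\qquad v\in B. \tag{1}$$
Here $m\in C(B)$, and $W$ is a centered Gaussian process with continuous paths and covariance $\langle v,w\rangle$.

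Every unit-variance Gaussian process with continuous paths on a compact metric space has this form, provided no two indices have correlation one. To see this, map each index to its centered variable in $L^2$. A vector $\eta\in\mathcal H$ will also denote the function $v\mapsto\langle\eta,v\rangle$, so that $\tau+\eta$ is again a path.

**The cone model.** Let $X\sim\mathcal N(\mu,I_d)$ and let $K\neq\{0\}$ be a closed convex cone in $\mathbb R^d$. Take $B=K\cap S^{d-1}$ and $\tau(v)=\langle X,v\rangle$. The Wald test is $\psi_{\rm Wald}:=\mathbf 1\{\|X\|>c_d\}$.

If the base statistics have covariance $\Sigma\succ0$ and nonnegative means, whitening gives $\mu\in K=\Sigma^{-1/2}\mathbb R^d_+$. The *one-sided test* (OST) of [1] maximizes over this cone. By [1, Theorem 1], the conditional null law of the maximum is $\chi_l$ when $l\ge2$ generators of $K$ are active, and truncated normal when one is active.

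## 3 Selective hypothesis tests

For a path $x\in C(B)$ let $T:=\max_B x$. If $x$ has a unique maximizer $u$, we follow [4, 5] and define the residual and the truncation point
$$z:=x-Tu,\qquad \mathcal V^-:=\sup_{v\in B\setminus\{u\}}\frac{z(v)}{1-\langle u,v\rangle},$$
with $\sup\emptyset=-\infty$. The *gap* is
$$g:=T-\mathcal V^-=\inf_{v\in B\setminus\{u\}}\frac{x(u)-x(v)}{\frac12\|u-v\|^2}. \tag{2}$$
We set $g:=0$ if the maximizer is not unique. Unless another path is indicated, these quantities refer to $x=\tau$.

### 3.1 Selection from a compact candidate set

A path need not have derivatives in $v$. Instead, we differentiate the selected candidate with respect to the data. Call $x$ *regular* if $g>0$ and there is a self-adjoint trace-class operator $\Gamma$ with $0\preceq\Gamma\preceq g^{-1}I$ such that
$$\frac{v_n-u}{\delta_n}\to\Gamma\eta \tag{3}$$
whenever $0\ne\delta_n\to0$, $\eta_n\to\eta$ in $\mathcal H$, and $v_n$ maximizes $x+\delta_n\eta_n$.

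If $\gamma_i$ are the eigenvalues of $\Gamma$, put
$$D(t):=\det\big(I+(t-T)\Gamma\big)=\prod_i\big(1+(t-T)\gamma_i\big).$$
This function is entire, is positive for $t>\mathcal V^-$, and satisfies $|D(t)|\le e^{|t-T|\operatorname{tr}\Gamma}$.

**Theorem 1.** *In model (1), the following statements hold.*

*1.) The path $\tau$ is almost surely regular.*

*2.) The conditional law of $T$ given $(u,z)$ has the density*
$$q(t)=\frac{D(t)\,\phi(t-m(u))\,\mathbf 1\{t>\mathcal V^-\}}{\int_{\mathcal V^-}^\infty D(s)\,\phi(s-m(u))\,ds}. \tag{4}$$
*In particular, the right-hand side depends on $\tau$ only through $(u,z)$.*

The proof is in Appendix A. The unknown mean enters (4) only through $m(u)$, the signal-to-noise ratio of the selected candidate. For $a\in\mathbb R$ define
$$p_a:=\frac{\int_T^\infty D(t)\phi(t-a)\,dt}{\int_{\mathcal V^-}^\infty D(t)\phi(t-a)\,dt},\qquad \psi_{\rm sel}:=\mathbf 1\{p_0\le\alpha\}.$$
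By the monotone likelihood ratio property, $p_a$ increases in $a$. The probability integral transform therefore gives the following.

**Corollary 1.** *Given $(u,z)$, the variable $p_{m(u)}$ is uniform on $(0,1)$. The conditional rejection probability of $\psi_{\rm sel}$ is at most $\alpha$ if $m(u)\le0$, and at least $\alpha$ if $m(u)\ge0$.*

Inverting $a\mapsto p_a$ gives exact confidence intervals for $m(u)$.

> **Algorithm 1 (Selective test).** Input: the path $\tau$, its covariance, and $\alpha$.
> 1. Compute $u$, $T$, $z$ and $\mathcal V^-$.
> 2. Compute the eigenvalues of the derivative $\Gamma$ in (3).
> 3. Reject if $p_0\le\alpha$.

### 3.2 Learning from a convex cone

A curved cone has no active set to count. The eigenvalues of $\Gamma$ replace it. On the event $A:=\{\mathcal V^-\le0<T\}$ we have $g\ge T$, so the numbers $T\gamma_i$ lie in $[0,1]$ and are summable. With independent uniform variables $U_i$, independent of the data, define on $A$
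$$L:=1+\sum_i\mathbf 1\{U_i<T\gamma_i\}.$$

**Theorem 2.** *In model (1), conditionally on $A$ and $(u,z,L)$, the density of $T$ is proportional to*
$$t^{L-1}\phi(t-m(u))\,\mathbf 1\{t>0\}.$$
*In particular, this conditional law is $\chi_L$ when $m(u)=0$.*

The proof is in Appendix B.

**General cones.** In the cone model we regard $z=X-Tu$ as a vector. For $v\in K$ and $s\ge0$ we have $\langle X,u+sv\rangle\le T\|u+sv\|$, with equality at $s=0$. Differentiating at $s=0$ gives $\langle z,v\rangle\le0$. Hence $\mathcal V^-\le0$ and $A=\{T>0\}$.

On $A$ we have $Tu=\Pi_KX$, because $z\in K^\circ$ and $z\perp u$. The Jacobian of $\Pi_K$ is therefore $uu^\top+T\Gamma$. Since $\Gamma u=0$, we have $L\le d$.

We set $L:=0$ when $T\le0$, and define the randomized test
$$\psi_{\rm chi}:=\begin{cases}\mathbf 1\{T>c_L\}&\text{if }L\ge1,\\ \alpha&\text{if }L=0.\end{cases}$$
By Theorem 2, it rejects with probability exactly $\alpha$ at $\mu=0$. No mixture weights need to be computed.

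**Remark 1 (Polyhedral cones).** Let $K$ be generated by unit vectors $u_1,\dots,u_N$.

If $T>0$, the Jacobian of $\Pi_K$ is almost surely the projector onto the span of the face that contains $\Pi_KX$ in its relative interior. Thus $L$ is the dimension of that face, and $D(t)=(t/T)^{L-1}$. If $L\ge2$, then $\|\Gamma\|=1/T\le 1/g$, which forces $\mathcal V^-=0$.

If $T<0$, every maximizer is a generator, because any other unit vector $\sum_j\lambda_ju_j$ with $\lambda_j\ge0$ has $\sum_j\lambda_j>1$. The same holds for nearby data, so $\Gamma=0$.

Consequently $\{L\le1\}=\{\Gamma=0\}$ almost surely. At $\mu=0$, (4) is the $\chi_L$ density for $L\ge2$ and a truncated normal density otherwise. This recovers [1, Theorem 1], and $\psi_{\rm sel}$ is the OST when $K=\Sigma^{-1/2}\mathbb R^d_+$. A finite set $B$ also has $\Gamma=0$, which recovers [1, Corollary 1].

### 3.3 Comparison with the Wald test

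In the experiments of [1, Section 5 and Appendix D.2], the OST was always at least as powerful as the Wald test. This cannot be proved by a comparison conditional on the selected candidate. If $\Sigma^{-1}$ has negative entries, $K$ contains obtuse angles, and $\langle u,\mu\rangle$ can be negative for $\mu\in K$. The conditional power is then below $\alpha$. The next theorem shows that these losses are always compensated.

**Theorem 3.** *In the cone model, let $K\ne\mathbb R^d$. For every $\alpha\in(0,1)$ and every $\mu\in K\setminus\{0\}$, the following statements hold.*

*1.) $\mathbb E_\mu\psi_{\rm chi}>\mathbb E_\mu\psi_{\rm Wald}$.*

*2.) If $K$ is polyhedral, then $\mathbb E_\mu\psi_{\rm sel}\ge\mathbb E_\mu\psi_{\rm chi}$.*

*In particular, for every $d$ and every $\Sigma\succ0$, the OST is strictly more powerful than the Wald test whenever the base means are nonnegative and not all zero.*

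The proof is in Appendix C. Since the Wald test is unbiased, it also follows that the OST is unbiased.

## 4 Related work

The results closest to Theorem 1 come from the Kac–Rice formula. Taylor, Loftus and Tibshirani [5] obtained a determinant-weighted pivot, including inference on the selected mean, for Morse processes on smoothly stratified sets in finite dimension. They allow nonconstant variance, which we do not. Azaïs, Dalmao and De Castro [6, Theorem 1] treat centered unit-variance fields with $C^2$ paths and nondegenerate gradient on compact manifolds without boundary.

The form of (4) is thus known in smooth cases. What is new is that it holds with no manifold, differentiability or gradient assumption, once the Hessian is replaced by $\Gamma$. The proof does not count critical points. Its change of variables follows the method of monotone shifts on Wiener space [15], and a finite-dimensional geometric relative is the local Steiner formula for closed sets [14]. Ota [16] studies near-maximizers of Gaussian processes by differentiating the maximum under perturbations, which is close in spirit to the first part of Theorem 1.

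Conditional chi-square tests for polyhedral constraints predate [1]; see [7, 9]. Cox and Shi [8] prove validity for polyhedral null hypotheses, and for cones their refined threshold is that of the OST. For general cones, the *unconditional* law of $\|\Pi_KX\|$ is a known chi mixture [13]. Its weights are curvature integrals when the cone is piecewise smooth [12]. Theorem 2 generates the mixture index from the observation and gives the conditional law under every mean.

Praestgaard [10] proved that the unconditional likelihood ratio test for a cone dominates the Wald test. The case of a subspace is due to Das Gupta and Perlman [11]. The likelihood ratio test has a fixed threshold, and the result for it does not imply Theorem 3: conditional thresholds can lose power against it [7].

Finally, kernel tests can avoid data splitting through aggregation and resampling [17, 18]. Those methods apply to quadratic-time statistics, which lie outside our Gaussian model.

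## 5 Examples

**A bandwidth interval.** Let $\theta\mapsto v_\theta$ parametrize $B$ over a compact interval. Suppose that $m$ and the paths are $C^2$ in $\theta$, and that $\dot v_\theta\neq0$. At an interior maximizer, the implicit function theorem gives $\Gamma=\dot v_\theta\otimes\dot v_\theta/|\tau''(\theta)|$. With $\kappa:=T+\tau''(\theta)/\|\dot v_\theta\|^2$, we obtain the Kac–Rice pivot
$$p_0=\frac{\phi(T)-\kappa\bar\Phi(T)}{\phi(\mathcal V^-)-\kappa\bar\Phi(\mathcal V^-)}.$$
At an endpoint with $\tau'(\theta)\ne0$ we have $\Gamma=0$.

**A nowhere differentiable family.** Take $k_\theta(x,y)=\mathbf 1\{x\le\theta\}\mathbf 1\{y\le\theta\}$ with $\theta$ in a compact subinterval of $(0,1)$, and let $P=Q$ be uniform on $[0,1]$. For $\theta\le\theta'$ we have $\mathbb E[h_\theta h_{\theta'}]=4\theta^2(1-\theta')^2$. In the coordinate $s=\log\frac{\theta}{1-\theta}$ the correlation is $e^{-|s-s'|}$, so $\tau$ is an Ornstein–Uhlenbeck process.

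In (3) we have $\|v_n-u\|=O(|\delta_n|)$. For every $w\in B$, this correlation function gives
$$|\langle v_n-u,w\rangle|=O(\|v_n-u\|^2)=O(\delta_n^2).$$
So $\Gamma\eta$ is orthogonal to $B$ while lying in its closed span. Hence $\Gamma=0$, and $\bar\Phi(T)/\bar\Phi(\mathcal V^-)$ is exactly uniform.

**Mixtures of infinitely many kernels.** Let $B_0$ be a candidate set with $0\notin\overline{\rm conv}\,B_0$, such as the previous one, and let $m=0$. The process extends linearly and continuously to $\overline{\rm conv}\,B_0$ (Appendix A.1). Let $B$ consist of the normalized elements of this hull. The argument of Section 3.2 gives $\mathcal V^-\le0$. Hence, given $T>0$ and $L$, the statistic of the best nonnegative mixture is exactly $\chi_L$.

**A curved cone.** Let $K=\{(x_0,x'):\|x'\|\le x_0\}\subset\mathbb R^d$ with $d\ge 3$. Where $\|x'\|>|x_0|$, we have $\Pi_Kx=\frac12(x_0+\|x'\|)(1,x'/\|x'\|)$. In this region
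$$L\mid X\;\sim\;1+\operatorname{Binomial}\Big(d-2,\ \tfrac12\big(1+X_0/\|X'\|\big)\Big).$$

## 6 Conclusion

Exact selective inference for a maximized standardized Gaussian statistic requires only a compact candidate set and continuous paths. For convex cones it yields chi thresholds and a uniform gain over the Wald test. We have compared $\psi_{\rm sel}$ with the Wald test only for polyhedral cones; for other cones the guarantee concerns the randomized test $\psi_{\rm chi}$. We make no claim of uniform superiority over data splitting.

## Broader impact

The results apply to any selection among standardized Gaussian statistics, including scan and change-point statistics. Like the theorem of [1], they are exact for Gaussian data with known covariance. Applying them to empirical processes requires an approximation argument for $\mathcal V^-$ and $\Gamma$, which we do not supply and which needs particular care for rough families.

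## References

[1] J. M. Kübler, W. Jitkrittum, B. Schölkopf, K. Muandet. Learning kernel tests without data splitting. *NeurIPS*, 2020.

[2] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR*, 2012.

[3] A. Gretton et al. Optimal kernel choice for large-scale two-sample tests. *NeurIPS*, 2012.

[4] J. Lee, D. Sun, Y. Sun, J. Taylor. Exact post-selection inference, with application to the lasso. *Ann. Statist.*, 2016.

[5] J. Taylor, J. Loftus, R. J. Tibshirani. Inference in adaptive regression via the Kac–Rice formula. *Ann. Statist.*, 2016.

[6] J.-M. Azaïs, F. Dalmao, Y. De Castro. Second maximum of a Gaussian random field and exact (t-)spacing test. arXiv:2406.18397, version of October 2026.

[7] D. Al Mohamad, E. van Zwet, E. Cator, J. Goeman. Adaptive critical value for constrained likelihood ratio testing. *Biometrika*, 2020.

[8] G. Cox, X. Shi. Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. *Rev. Econ. Stud.*, 2023.

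[9] P. Wollan, R. Dykstra. Conditional tests with an order restriction as a null hypothesis. In *Advances in Order Restricted Statistical Inference*, 1986.

[10] J. Praestgaard. A note on the power superiority of the restricted likelihood ratio test. *J. Multivariate Anal.*, 2012.

[11] S. Das Gupta, M. Perlman. Power of the noncentral F-test: effect of additional variates on Hotelling's T²-test. *JASA*, 1974.

[12] A. Takemura, S. Kuriki. Weights of chi-bar-square distribution for smooth or piecewise smooth cone alternatives. *Ann. Statist.*, 1997.

[13] M. McCoy, J. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.*, 2014.

[14] D. Hug, G. Last, W. Weil. A local Steiner-type formula for general closed sets and applications. *Math. Z.*, 2004.

[15] A. S. Üstünel, M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.

[16] H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.

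[17] A. Schrab et al. MMD aggregated two-sample test. *JMLR*, 2023.

[18] F. Biggs, A. Schrab, A. Gretton. MMD-FUSE: learning and combining kernels for two-sample testing without data splitting. *NeurIPS*, 2023.

[19] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[20] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.

## A Proof of Theorem 1

Fixing $(u,z)$ confines the data to the ray $t\mapsto z+tu$. Lemma 1 describes how our quantities change along this ray. Lemma 2 describes how the Gaussian measure changes under a step along it. Integrating over the step length then gives the theorem.

**Lemma 1.** *Let $x\in C(B)$.*

*(a) If $v$ maximizes $x$ and $s>0$, then $v$ is the only maximizer of $x+sv$, and $g(x+sv)\ge s$. If $g(x)>0$ and $s>-g(x)$, then passing from $x$ to $x+su(x)$ preserves $u$, $z$ and $\mathcal V^-$, and adds $s$ to $T$ and $g$.*

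*(b) If $g(x)\ge\epsilon>0$ and $v$ maximizes $x+\eta$, then $\|v-u(x)\|\le2\|\eta\|/\epsilon$.*

*(c) If $x$ is regular with operator $\Gamma$ and $s>0$, then $x+su(x)$ is regular with operator $\Gamma(I+s\Gamma)^{-1}$.*

*Proof.* (a) Adding $sv$ increases $x(v)-x(w)$ by $s(1-\langle v,w\rangle)=\frac s2\|v-w\|^2$. Both claims follow from (2).

(b) With $u=u(x)$, we have $\frac\epsilon2\|v-u\|^2\le x(u)-x(v)\le\langle\eta,v-u\rangle$.

(c) Write $u=u(x)$. Let $\delta_n\to0$ and $\eta_n\to\eta$, and let $v_n$ maximize $x+su+\delta_n\eta_n$. Put $\eta':=(I+s\Gamma)^{-1}\eta$, and let $w_n$ maximize $x+\delta_n\eta'$. By regularity, $w_n=u+\delta_n\Gamma\eta'+o(\delta_n)$.

By (a), the path $x+\delta_n\eta'+sw_n$ has maximizer $w_n$ and gap at least $s$. It differs from $x+su+\delta_n\eta_n$ by the vector
$$\delta_n(\eta_n-\eta')-s(w_n-u)=o(\delta_n).$$
By (b), $v_n=w_n+o(\delta_n)$. This proves (3) with the operator $\Gamma(I+s\Gamma)^{-1}$. Its eigenvalues $\gamma_i/(1+s\gamma_i)$ are summable and at most $1/(g(x)+s)$. ∎

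The next lemma is proved in Appendix A.1.

**Lemma 2.** *The path $\tau$ is almost surely regular. For every $\epsilon>0$ and every Borel function $f\ge0$ on $C(B)$,*
$$\mathbb Ef(\tau)=\mathbb E\left[f(\tau-\epsilon u)\,\mathbf 1\{g>\epsilon\}\det(I-\epsilon\Gamma)\,\frac{\phi(T-\epsilon-m(u))}{\phi(T-m(u))}\right]. \tag{5}$$

*Proof of Theorem 1.* Part 1 is contained in Lemma 2. For part 2, write $Y:=(u,z)$.

By Lemma 1(c), replacing a regular path $\tau$ by $\tau+su$ with $s>0$ replaces $D(t)$ by
$$\det\big(I+(t-T-s)\Gamma(I+s\Gamma)^{-1}\big)=\frac{D(t)}{\det(I+s\Gamma)}.$$
This leaves (4) unchanged. Hence (4) can be computed from the path $z+nu$ for any sufficiently large integer $n$, so it is a function $q(Y,t)$. This function can be taken Borel, since by (3) the matrix entries of $\Gamma$ are limits of difference quotients of a Borel selection of maximizers.

Note that $D(T)=1$, and that $g>\epsilon$ means $T-\epsilon>\mathcal V^-$. By Lemma 1(a), identity (5) thus gives, for Borel $F\ge0$,
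$$\mathbb EF(Y,T)=\mathbb E\left[F(Y,T-\epsilon)\frac{q(Y,T-\epsilon)}{q(Y,T)}\right].$$
Let $G\ge0$ be Borel. We apply this first to $F(Y,t)=G(Y,t+\epsilon)q(Y,t+\epsilon)$ and then to $F(Y,t)=G(Y,t)q(Y,t+\epsilon)$, and obtain
$$\begin{aligned}
\mathbb E[G(Y,T+\epsilon)q(Y,T+\epsilon)]&=\mathbb E[G(Y,T)q(Y,T-\epsilon)],\\
\mathbb E[G(Y,T-\epsilon)q(Y,T-\epsilon)]&=\mathbb E[G(Y,T)q(Y,T+\epsilon)].
\end{aligned}$$
Add the two identities and integrate over $\epsilon>0$. Since $\int q(Y,t)\,dt=1$, we get
$$\mathbb E\int G(Y,t)\,q(Y,t)\,dt=\mathbb EG(Y,T).$$
Thus $q(Y,\cdot)$ is the conditional density of $T$ given $Y$. ∎

### A.1 Proof of Lemma 2

**Notation.** Let $(e_i)$ be an orthonormal basis of $\mathcal H$, and let $P_n$ be the projector onto $\mathcal H_n:=\operatorname{span}(e_1,\dots,e_n)$. Put $W_n:=\sum_{i\le n}\xi_ie_i$ with independent standard normal $\xi_i$. In finite dimension these sequences terminate.

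By the Itô–Nisio theorem, we may realize $W$ as the almost sure uniform limit of $W_n$ on $B$. By Fernique's theorem, $M:=\sup_n\|W_n\|_{C(B)}$ satisfies $\mathbb Ee^{cM}<\infty$ for all $c$. See [19] for both facts. Since the $W_n$ are linear, they also converge uniformly on every multiple of $\overline{\rm conv}\,B$, and we still call the limit $W$.

By compactness of $B$, the convex function $\eta\mapsto T(x+\eta)$ has directional derivative $\max_{v\in\operatorname{argmax}x}\langle\eta,v\rangle$ at $0$. Its subdifferential at $0$ is therefore $\overline{\rm conv}(\operatorname{argmax}x)$.

The sets $\{g\ge\epsilon\}$, $\epsilon>0$, are closed in $C(B)$, and the paths with a unique maximizer form a $G_\delta$ set. In particular, these sets are Borel.

**Step 1: uniqueness.** Given the other coordinates, $T(\tau)$ is a convex function of $\xi_i$, so it is almost surely differentiable at $\xi_i$. All maximizers then have the same $i$-th coordinate. This holds for every $i$, so the maximizer is almost surely unique.

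**Step 2: a proximal map.** Fix $\epsilon>0$. For $y\in C(B)$ let
$$\pi(y):=\operatorname*{argmin}_{\eta\in\mathcal H}\Big\{\epsilon T(y-\eta)+\tfrac12\|\eta\|^2\Big\}.$$
Strong convexity gives $\|\pi(y)-\pi(y')\|^2\le2\epsilon\|y-y'\|_{C(B)}$, so $\pi$ is continuous. The optimality condition is
$$\pi(y)=\eta\iff\eta\in\epsilon\,\overline{\rm conv}\big(\operatorname{argmax}(y-\eta)\big). \tag{6}$$

If $y-\pi(y)$ has a unique maximizer $v$, then (6) gives $\pi(y)=\epsilon v$, and Lemma 1(a) gives $g(y)\ge\epsilon$. Conversely, if $g(y)>\epsilon$, then $u(y)$ maximizes $y-\epsilon u(y)$, so $\pi(y)=\epsilon u(y)$. Using Lemma 1(a) once more,
$$g(y-\pi(y))>0\iff g(y)>\epsilon,\qquad\text{and in this case }\pi(y)=\epsilon u(y). \tag{7}$$

The map $\eta\mapsto\eta-\pi(y+\eta)$ is the proximal map of the convex function $\eta\mapsto\epsilon T(y+\eta)$. By Moreau's theorem [20], both this map and $\eta\mapsto\pi(y+\eta)$ are 1-Lipschitz gradients of convex functions.

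Condition on $\tau-W_n$ and apply Rademacher's theorem for Hilbert-valued maps. It shows that, almost surely, $\eta\mapsto\pi(\tau+\eta)$ is differentiable at $0$ along every $\mathcal H_n$. These derivatives extend to a single operator $J$ on $\mathcal H$ of norm at most one. Each $P_nJP_n$ is the Hessian of a convex function, so $J$ is self-adjoint and $0\preceq J\preceq I$.

Write $\pi=\pi(\tau)$. Gaussian integration by parts and (6) give
$$\mathbb E\operatorname{tr}(P_nJP_n)=\mathbb E\langle W_n,\pi\rangle\le\epsilon\,\mathbb EM.$$
By monotone convergence, $J$ is almost surely trace class.

**Step 3: change of variables.** Condition on $y=\tau-W_n$, and consider the map $\Psi(\eta):=\eta-P_n\pi(y+\eta)$ on $\mathcal H_n$. It is the Lipschitz gradient of a convex function, and $\|\Psi(\eta)-\eta\|\le\epsilon$. The conjugate convex function is therefore finite, and hence differentiable almost everywhere. This means that almost every point has exactly one preimage under $\Psi$.

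The area formula then gives $\int F=\int(F\circ\Psi)\det\nabla\Psi$. Take $F(\eta)=f(y+\eta)e^{-\|\eta\|^2/2}$ with $f$ bounded and continuous, and average over $y$:
$$\mathbb Ef(\tau)=\mathbb E\Big[f(\tau-P_n\pi)\det(I-P_nJP_n)\,e^{\langle W_n,\pi\rangle-\|P_n\pi\|^2/2}\Big].$$

As $n\to\infty$, we have $P_n\pi\to\pi$ and $\langle W_n,\pi\rangle\to W(\pi)$. Also $P_nJP_n\to J$ in trace norm, so the determinants converge. The integrand is bounded by $\|f\|_\infty e^{\epsilon M}$, and dominated convergence yields
$$\mathbb Ef(\tau)=\mathbb E[f(\tau-\pi)\Lambda],\qquad \Lambda:=\det(I-J)\,e^{W(\pi)-\|\pi\|^2/2}\in[0,e^{\epsilon M}]. \tag{8}$$
Both sides define finite Borel measures on $C(B)$, so (8) extends to all Borel $f\ge0$.

**Step 4: the gap is positive.** In (8), let $f$ be the indicator of having a unique maximizer. The left side is $1$ by Step 1. By Step 2, $f(\tau-\pi)=1$ implies $g\ge\epsilon$. Hence
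$$1\le\mathbb E\big[\mathbf 1\{g>0\}e^{\epsilon M}\big].$$
Letting $\epsilon\downarrow0$ gives $g>0$ almost surely.

**Step 5: differentiability of the maximizer.** Fix $\epsilon>0$ again, and let $\mathcal D$ be the set of finite rational combinations of the $e_i$. By Fubini's theorem and the Lebesgue density theorem, the following holds almost surely on $\{g>\epsilon\}$. For every $\eta'\in\mathcal D$, the point $0$ is a density point of
$$\{\delta\in\mathbb R:g(\tau+\delta\eta')>\epsilon\}.$$

Let $\delta_n,\eta_n,\eta,v_n$ be as in (3), and fix $\eta'\in\mathcal D$. For large $n$, choose $\delta_n'$ in the displayed set with $\delta_n'/\delta_n\to1$. Let $w_n$ be the maximizer of $\tau+\delta_n'\eta'$. By (7),
$$w_n=\epsilon^{-1}\pi(\tau+\delta_n'\eta')=u+\delta_n\epsilon^{-1}J\eta'+o(\delta_n).$$
By Lemma 1(b), $\|v_n-w_n\|\le2\|\delta_n\eta_n-\delta_n'\eta'\|/\epsilon$. Therefore
$$\limsup_n\Big\|\frac{v_n-u}{\delta_n}-\frac{J\eta}{\epsilon}\Big\|\le\frac{3\|\eta-\eta'\|}{\epsilon}.$$
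Since $\mathcal D$ is dense, (3) holds with $\Gamma=J/\epsilon$ almost surely on $\{g>\epsilon\}$.

The limit in (3) does not depend on $\epsilon$. Applying the conclusion to all rational $\epsilon<g$ and using Step 4, we find that $\Gamma$ exists almost surely, is trace class, and satisfies $0\preceq\Gamma\preceq g^{-1}I$. Thus $\tau$ is almost surely regular.

**Step 6: the identity.** Apply (8) to $f\cdot\mathbf 1\{g>0\}$. By Step 4, the left side equals $\mathbb Ef(\tau)$. By (7), the right side is supported on $\{g>\epsilon\}$. On that event $\pi=\epsilon u$, $J=\epsilon\Gamma$ and $W(\pi)=\epsilon(T-m(u))$. Substituting gives (5). ∎

## B Proof of Theorem 2

The event $\{\mathcal V^-\le0\}$ is determined by $Y=(u,z)$. On this event, set $r(Y,t):=q(Y,t)/\phi(t-m(u))$ for $t>0$. This function is proportional to $D$, so it has an everywhere convergent expansion $\sum_{l\ge1}r_l(Y)t^{l-1}$.

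On $A$, for $0<s\le1$,
$$\mathbb E[s^{L-1}\mid\tau]=\prod_i\big(1+(s-1)T\gamma_i\big)=D(sT)=\frac{r(Y,sT)}{r(Y,T)}.$$
Comparing coefficients of $s$ gives $\mathbb P(L=l\mid\tau)=r_l(Y)T^{l-1}/r(Y,T)$. Multiplying by the conditional density from Theorem 1, we obtain
$$\mathbb P(L=l,\ T\in dt\mid Y)=r_l(Y)\,t^{l-1}\phi(t-m(u))\,dt,\qquad t>0.$$
Normalizing in $t$ proves the theorem. ∎

In the cone model, the vector $z$ also records the component of $X$ orthogonal to $\operatorname{span}K$. That component is independent of $\tau$ and of the $U_i$. Theorems 1 and 2 therefore remain valid when we condition on the full vector.

## C Proof of Theorem 3

In this appendix, $\mathbb E$ denotes expectation under $X\sim\mathcal N(0,I_d)$. For any test $\psi$,
$$\mathbb E_\mu\psi=e^{-\|\mu\|^2/2}\,\mathbb E\big[e^{\langle X,\mu\rangle}\psi\big].$$
In both parts, we bound the conditional difference in power from below by a signed quantity. Integration by parts then shows that this quantity has nonnegative mean.

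**Notation.** Put $a:=\langle u,\mu\rangle$. On $\{L\ge1\}$ put $S:=\|z\|$ and $b:=\langle z/S,\mu\rangle$, with $z/S:=0$ if $S=0$. On this event
$$\langle X,\mu\rangle=Ta+Sb,\qquad\|X\|^2=T^2+S^2.$$
We have $b\le0$, because $z\in K^\circ$ and $\mu\in K$.

**Lemma 3.** *Given $L=l\ge1$, $u$ and $z/S$, the variables $T$ and $S$ are independent, with laws $\chi_l$ and $\chi_{d-l}$. Here $\chi_0$ is the point mass at zero.*

*Proof.* Positive scaling of $X$ preserves $u$, $z/S$, $T\Gamma$ and the sign of $T$. Hence $(L,u,z/S)$ is independent of $\|X\|^2\sim\chi_d^2$. By Theorem 2, $T$ is conditionally $\chi_l$ and independent of $S$. Taking Laplace transforms in $\|X\|^2=T^2+S^2$ identifies the law of $S$. ∎

The next lemma is proved in Appendix C.1.

**Lemma 4.** *For $\mu\in K$, $\sigma\ge0$ and $1\le l\le d-1$, we have $\mathbb E[a\,e^{\sigma b}\,\mathbf 1\{L=l\}]\ge0$.*

*Proof of Theorem 3.* **1.)** We split $\mathbb E[e^{\langle X,\mu\rangle}(\psi_{\rm chi}-\psi_{\rm Wald})]$ according to $L$.

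*Case $L=d$.* Here $S=0$ by Lemma 3, so the two tests agree.

*Case $L=0$.* Here $X\in K^\circ$, so $b_0:=\langle X,\mu\rangle/\|X\|\le0$. Pointwise,
$$\big(e^{\|X\|b_0}-e^{c_db_0}\big)\big(\alpha-\mathbf 1\{\|X\|>c_d\}\big)\ge0.$$
Given $X/\|X\|$, the second factor has mean zero. The conditional contribution is therefore nonnegative, and it is positive if $b_0<0$.

*Case $L=l$ with $1\le l\le d-1$.* Let $\mathbb E'$ denote expectation given $(L,u,z/S)$, and put
$$\Delta:=\mathbf 1\{T>c_l\}-\mathbf 1\{T^2+S^2>c_d^2\},\qquad\sigma_l:=(c_d^2-c_l^2)^{1/2}.$$
If $\Delta=1$ then $S<\sigma_l$, and if $\Delta=-1$ then $S>\sigma_l$. Since $b\le0$, it follows that $\Delta e^{Sb}\ge\Delta e^{\sigma_lb}$.

By Lemma 3, $\mathbb E'\Delta=0$, and $R_l(t):=\mathbb E'[\Delta\mathbf 1\{T>t\}]$ is a deterministic function. It is nonnegative for the following reasons.

- For $t\ge c_l$, we have $\Delta\ge0$ on $\{T>t\}$.
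- For $t<c_l$, we have $\Delta\le0$ on $\{T\le t\}$, and $R_l(t)=-\mathbb E'[\Delta\mathbf 1\{T\le t\}]$.

Moreover, $R_l$ is positive on $(c_l,c_d)$ and vanishes beyond $c_d$. Using $e^{Ta}=1+\int_0^Tae^{ta}\,dt$, and $ae^{ta}\ge a$ for $t\ge0$, we get
$$\mathbb E'\big[\Delta e^{Ta+Sb}\big]\ \ge\ e^{\sigma_lb}\int_0^\infty ae^{ta}R_l(t)\,dt\ \ge\ a\,e^{\sigma_lb}\int_0^\infty R_l(t)\,dt. \tag{9}$$
The first inequality is strict if $b<0$, and the second is strict if $a\ne0$. By Lemma 4, the right side of (9) has nonnegative integral over $\{L=l\}$.

It remains to check strictness. Since $K\ne\mathbb R^d$, we have $\mathbb P(L<d)\ge\mathbb P(X\notin K)>0$. Since $\mu\neq0$, we have $\langle X,\mu\rangle\ne0$ almost surely. So one of the inequalities above is strict almost surely on $\{L<d\}$. This proves part 1.

**2.)** By Remark 1, $\psi_{\rm sel}=\psi_{\rm chi}$ almost surely on $\{L\ge2\}$. The complementary event is $\{\Gamma=0\}$, which by Lemma 1(c) is determined by $(u,z)$. On this event, $T$ is conditionally a standard normal truncated to $(-\nu,\infty)$, where $\nu:=-\mathcal V^-\in[0,\infty]$.

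For $\delta\in[0,\infty]$, define $c(\delta)$ by $\bar\Phi(c(\delta))=\alpha\Phi(\delta)$. The function $c$ is bounded and satisfies
$$c(0)=c_1,\qquad c(\delta)+\delta>0,\qquad-\phi(c(\delta))\,c'(\delta)=\alpha\phi(\delta).$$
On $\{\Gamma=0\}$ the two tests are
$$\psi_{\rm sel}=\mathbf 1\{T\ge c(\nu)\},\qquad\psi_{\rm chi}=\mathbf 1\{T>c(0)\}+\alpha\mathbf 1\{T\le0\}.$$
Substituting $t=c(\delta)$ and using $e^x-1\ge x$, we obtain
$$\begin{aligned}
\Phi(\nu)\,\mathbb E\big[e^{Ta}(\psi_{\rm sel}-\psi_{\rm chi})\mid u,z\big]
&=\int_{c(\nu)}^{c(0)}e^{ta}\phi(t)\,dt-\alpha\int_0^\nu e^{-\delta a}\phi(\delta)\,d\delta\\
&=\alpha\int_0^\nu\big(e^{c(\delta)a}-e^{-\delta a}\big)\phi(\delta)\,d\delta\\
&\ge\alpha\int_0^\nu a\,\big(c(\delta)+\delta\big)\,e^{-\delta a}\phi(\delta)\,d\delta.
\end{aligned}$$
Multiply by $e^{\langle z,\mu\rangle}/\Phi(\nu)$ and integrate over $\{\Gamma=0\}$, which contains $\{T<0\}$ up to a null set. This gives
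$$\mathbb E\big[e^{\langle X,\mu\rangle}(\psi_{\rm sel}-\psi_{\rm chi})\big]\ge\alpha\,\mathbb E\big[\mathbf 1\{T<0\}\,a\,\big(c(-T)-T\big)\,e^{\langle X,\mu\rangle}\big]. \tag{10}$$

Now define
$$\Omega(x):=\int_0^{\max(-T(x),0)}\big(c(\delta)+\delta\big)\,d\delta,\qquad x\in\mathbb R^d.$$
This function is nonnegative and locally Lipschitz, and it vanishes outside $K^\circ$. Both $\Omega$ and its gradient grow at most polynomially. Since $\nabla T=u$ almost everywhere, the expectation on the right of (10) equals
$$-\mathbb E\big[e^{\langle X,\mu\rangle}\partial_\mu \Omega(X)\big]=\mathbb E\Big[\Omega(X)\big(\|\mu\|^2-\langle X,\mu\rangle\big)e^{\langle X,\mu\rangle}\Big],$$
by Gaussian integration by parts. This is nonnegative, because $\langle X,\mu\rangle\le0$ on $K^\circ$. ∎

### C.1 Proof of Lemma 4

For $\rho>0$ let
$$w(z):=\exp\Big(\sigma\langle z,\mu\rangle\big/\sqrt{\|z\|^2+\rho}\Big).$$
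This function is smooth and bounded by $e^{\sigma\|\mu\|}$, and it tends to $e^{\sigma b}$ as $\rho\downarrow0$. It therefore suffices to prove
$$\mathbb E[a\,w(z)\,\mathbf 1\{L=l\}]\ge0. \tag{11}$$

**Polyhedral cones.** Write $\varphi(x):=e^{-\|x\|^2/2}$. For a face $F$ of $K$, let $N_F:=K^\circ\cap F^\perp$. The points that project into the relative interior of $F$ form the orthogonal sum $\operatorname{relint}F+N_F$.

By Theorem 2, $T$ is independent of $(u,z)$ given $L=l$. Inserting a factor $T$ in (11) thus multiplies its left side by a positive constant. So (11) is equivalent to
$$\sum_{\dim F=l}\Big(\int_F\langle y,\mu\rangle\varphi(y)\,dy\Big)\Big(\int_{N_F}w\varphi\Big)\ge0. \tag{12}$$
Each integral is with respect to Lebesgue measure on the span of its domain, which for $\{0\}$ is the unit point mass.

For a facet $G$ of $F$, let $n_{GF}$ be the unit vector in $\operatorname{span}F$ that is orthogonal to $G$ and points into $F$. The divergence theorem on $F$ gives
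$$\int_F\langle y,\mu\rangle\varphi(y)\,dy=\sum_{G\text{ facet of }F}\langle\mu,n_{GF}\rangle\int_G\varphi.$$

Now fix a face $G$ of dimension $l-1$. The cone $N_G$ spans $G^\perp$. Its facets are the cones $N_F$ with $F\supset G$ and $\dim F=l$, and the *outer* unit normal at $N_F$ is $n_{GF}$. Let $\mu_G$ be the projection of $\mu$ onto $G^\perp$. The divergence theorem on $N_G$ gives
$$\sum_{F\supset G,\ \dim F=l}\langle\mu,n_{GF}\rangle\int_{N_F}w\varphi=\int_{N_G}\partial_{\mu_G}(w\varphi).$$

Combining the last two identities, the left side of (12) equals
$$\sum_{\dim G=l-1}\Big(\int_G\varphi\Big)\int_{N_G}\partial_{\mu_G}(w\varphi).$$
For $z\in N_G$ we have $\langle z,\mu_G\rangle=\langle z,\mu\rangle\le0$. Together with the Cauchy–Schwarz inequality, this gives
$$\frac{\partial_{\mu_G}(w\varphi)}{w\varphi}(z)=-\langle z,\mu_G\rangle+\sigma\,\frac{\|\mu_G\|^2(\|z\|^2+\rho)-\langle z,\mu_G\rangle^2}{(\|z\|^2+\rho)^{3/2}}\ge0.$$
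This proves (12).

**General cones.** We isolate the event $\{L=l\}$ by a device from [13, Section 8]. The densities of $\chi_1,\dots,\chi_d$ are linearly independent. Hence there is a continuous function $f$, compactly supported in $(0,\infty)$, with $\mathbb Ef(\chi_j)=\mathbf 1\{j=l\}$ for $1\le j\le d$.

By Theorem 2, for every closed convex cone $K\ne\{0\}$,
$$\mathbb E[a\,w(z)\mathbf 1\{L=l\}]=\mathbb E\left[\frac{f(\|\Pi_KX\|)}{\|\Pi_KX\|}\,\langle\Pi_KX,\mu\rangle\,w(X-\Pi_KX)\right],$$
where the integrand is zero when $\Pi_KX=0$. This integrand is a bounded continuous function of $(X,\Pi_KX)$.

Let $K_n$ be the cone generated by $\mu$ and the first $n$ points of a dense sequence in $B$. These polyhedral cones contain $\mu$, increase, and have dense union in $K$. Hence $\Pi_{K_n}\to\Pi_K$ pointwise. By dominated convergence, (11) passes from $K_n$ to $K$. ∎
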